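# A Discontinuous No-Free-Lunch Theorem for Entangled Data Sets with Measured Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** According to the quantum no-free-lunch (NFL) theorem, $t$ training states of Schmidt rank $r$ lower the average risk of learning a $d$-dimensional unitary smoothly, through the product $rt$ alone. This presumes coherent access to the output states. Here we determine what remains when each output is measured in a single basis and only its reference system is kept. We take the target, the inputs and the bases to be independent and Haar random, and the labels to be known exactly. If $d\ge16r$ and $t>d/r^2+3$, the measurement costs nothing, and the NFL bound for coherent data is attained exactly. In contrast, if $r$ and $\epsilon>0$ are fixed and $t\le(1-\epsilon)d/r^2$, the average risk of every learner tends to one as $d\to\infty$. The limiting learning curve therefore jumps at $r^2t=d$, and entanglement and sample size are no longer interchangeable.

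---

*Introduction.*—NFL theorems describe what data can teach a learner that has no prior knowledge of its target [1]. For an unknown unitary, Poland, Beer and Osborne showed that the number of training states must be comparable to the dimension [2]. Sharma *et al.* allowed these states to be entangled with a reference [3]. In their bound, one state of Schmidt rank $r$ does the work of $r$ unentangled states. Later work examined which training sets saturate the bound [4] and extended the trade-off to mixed states [5].

These results give the learner the full output states. An experiment often provides only measurement statistics, which hide phases. Wang *et al.* derived NFL bounds for predicting a fixed observable from such data, both for entangled inputs with finitely many shots [6] and for unentangled inputs with exact statistics [7]. Work on tomography has bounded the number of measurements that identify a unitary completely [8,9]. To our knowledge, none of this work determines when measured outputs generalize as well as coherent ones, or what happens when they do not.

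In this Letter, we answer both questions for random inputs and random measurement bases. Above a threshold at $r^2t=d$, the bound of Ref. [3] cannot be improved at all. Below it, for fixed $r$ and large $d$, it can be improved all the way to the risk of a blind guess.

Sharp thresholds are known for the recovery of a vector from intensities [10–12]. Ours concerns a $d\times rt$ isometry with both dimensions large. For $r\ge2$, it occurs when the inputs span only a fraction $1/r$ of the Hilbert space.

We first recall the coherent setting and define the measured one. We then state our theorem and discuss its consequences. All proofs are in the Supplemental Material.

*Results.*—Let $U$ be a Haar-random unitary on $\mathbb C^d$. The risk of a hypothesis unitary $V$ is the squared trace distance between the outputs of $U$ and $V$, averaged over pure inputs. It equals [3]
$$R_U(V)=1-\frac{d+|\mathrm{Tr}\,V^\dagger U|^2}{d(d+1)}.\tag{1}$$
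The training inputs are
$$|\psi_j\rangle=\sum_{a=1}^r\sqrt{c_{j,a}}\;E_j|a\rangle\otimes|a\rangle_{\mathcal R},\qquad j=1,\dots,t.$$
The Schmidt coefficients $c_{j,a}>0$ are arbitrary, and the $E_j$ are independent Haar-random $d\times r$ isometries. For a hypothesis trained perfectly on the states $(U\otimes1)|\psi_j\rangle$, Ref. [3] proves
$$\mathbb E\,R_U(V)\ \ge\ R_{\rm coh}:=\max\Big\{0,\ 1-\frac{r^2t^2+d+1}{d(d+1)}\Big\}.\tag{2}$$

Now let the $j$th output be measured in the basis $\{W_j^\dagger|i\rangle\}_{i=1}^d$, where the $W_j$ are independent Haar unitaries. The label of $|\psi_j\rangle$ is the joint state of the outcome and the reference,
$$\sum_{i=1}^d|i\rangle\langle i|\otimes|v_{ji}\rangle\langle v_{ji}|,\qquad |v_{ji}\rangle=(\langle i|W_jU\otimes1)|\psi_j\rangle .$$
Equivalently, the label is the $d\times r$ matrix
$$Z_j=W_jUE_j\tag{3}$$
with the phase of each row erased. For $r=1$ it is a probability vector, as in the classical bistochastic problem of Ref. [3].

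The learner knows the inputs, the bases and the labels exactly. Thus, as in Ref. [3], we count distinct training states and allow unlimited repetitions of each. Let $R^*$ be the smallest average risk of any learner that outputs a unitary. We impose no limit on computation and do not require perfect training.

*Quantum NFL theorem for measured outputs.*—Our main result has two parts. First, for all $r\ge1$ and $d\ge16r$,
$$t>\frac d{r^2}+3\quad\Longrightarrow\quad R^*=R_{\rm coh}.\tag{4}$$
Every learner that reproduces the labels attains this value.

Second, for every fixed $r\ge1$ and $\epsilon>0$,
$$t\le(1-\epsilon)\frac d{r^2}\quad\Longrightarrow\quad R^*\to1\ \text{ as }d\to\infty.\tag{5}$$

Together, these give the limiting learning curve. If $r$ is fixed and $rt/d\to\tau$, then
$$\lim_{d\to\infty}R^*=\begin{cases}1,&\tau<1/r,\\[2pt] 1-\min\{\tau,1\}^2,&\tau>1/r.\end{cases}\tag{6}$$

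The location of the threshold has a simple explanation. The measurement erases $dt$ phases. Unitarity forces the outputs to have the same Gram matrix as the inputs, which gives about $r^2t^2$ real equations for these phases. The two numbers cross at $r^2t=d$.

We prove (4) by making this count rigorous, in the manner of Ref. [13]. Counting cannot give (5), because an underdetermined system may still reveal much about its solution. We instead show that two independent samples from the posterior are nearly orthogonal. This uses the second-moment method, as developed for related problems in Refs. [10,11,15]. The main new ingredient is a bound on the Brézin–Gross integral [14] in the random external field generated by the training states.

*Implications of results.*—In Eq. (2), doubling $r$ has the same effect as doubling $t$. With measured outputs, doubling $r$ divides the number of states at which learning begins by four. Two random training sets with the same value of $rt$ can therefore behave very differently. At $rt=0.9d$, the limiting risk is $1$ for $r=1$ and $0.19$ for $r=2$. At $rt=0.4d$, it is $1$ for $r\le2$ and $0.84$ for every fixed $r\ge3$.

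There is also no range of $\tau$ in which measured outputs are partly as useful as coherent ones. The risk falls by $1/r^2$ at the threshold and lands on the coherent curve. For unentangled data this jump is the entire learning curve. A unitary that fits all the labels always exists, so below the threshold perfect training is possible but brings no generalization.

Finally, Eq. (4) holds when $r$ grows with $d$. If $r\to\infty$ with $r=o(d)$, the threshold lies at $rt=o(d)$. One basis per training state then recovers the whole limiting curve of Ref. [3].

*Discussion.*—We have found the leading-order number of random training states at which the entangled NFL bound survives a measurement of the outputs. Several restrictions should be kept in mind. The lower bound (5) concerns random inputs, an independent basis for each input, and fixed $r$. Designed training sets can behave differently. For example, $r^2$ suitable unentangled states in the range of $E_j$, measured in a common basis, carry the same information as the $j$th label.

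The lower bound remains valid with shot noise in these measurements, since noise only removes information. Equation (4) uses exact labels and gives no efficient algorithm. It would be interesting to know whether the coherent risk can be reached stably, and in time polynomial in $d$, just above the threshold.

---

# Supplemental Material

Appendix A proves Eq. (4). Appendix B reduces Eq. (5) to two estimates, which are proved in Appendices C and D.

Throughout, $k=rt$ and $E=(E_1,\dots,E_t)$ is the $d\times k$ matrix of inputs. We write $S_j$ for the range of $E_j$, and $\Pi$ for the projector onto $S=\sum_jS_j$. Also $x\wedge y=\min\{x,y\}$ and $\log_+x=\max\{0,\log x\}$.

## Appendix A: Learning above the threshold

The labels depend on $U$ only through $U\Pi$. If $k<d$, averaging over right multiplication of $U$ by a unitary on $S^\perp$ gives
$$\mathbb E|\mathrm{Tr}\,V^\dagger U|^2\le\mathbb E|\mathrm{Tr}\,V^\dagger U\Pi|^2+1\le k^2+1.\tag{A1}$$
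Both inequalities are equalities when $V^\dagger U$ is a scalar on $S$. If $k\ge d$, the same condition gives zero risk.

It therefore suffices to show that, almost surely, the labels determine $U$ on $S$ up to a phase. Absorbing $U$ into each $W_j$, we may take $U=1$. Let $Q$ be a unitary with the same labels, so that
$$W_jQE_j=D_jZ_j$$
for diagonal unitaries $D_j$.

The following properties hold almost surely.

1. Any $r$ rows of $Z_j$ are linearly independent.
2. If $|Z_jv|=|Z_jw|$ entrywise, then $v=e^{i\varphi}w$. This holds for a generic matrix with at least $4r-2$ rows [13], and it is unaffected by orthonormalizing the columns.
3. For each $j$ in any set of indices, choose fewer than $r$ rows of $Z_j$. Let $F_j$ be the image under $E_j$ of their common kernel. Then no two $F_j$ are orthogonal, and $\dim\sum F_j=\min\{d,\sum\dim F_j\}$. This holds because the $F_j$ are independent and have unitarily invariant laws.

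**Two kinds of samples.** Call $j$ *free* if $S_j\cap QS_j=0$, and in that case put $s_j=r$.

If $j$ is not free, then $D_jZ_jw=Z_jv$ for some $v$ and some $w\ne0$. Property 2 gives $v=e^{i\varphi_j}w$. By property 1, the set
$$\mathcal I_j=\{i:(D_j)_{ii}\ne e^{i\varphi_j}\}$$
has size $s_j<r$. Its rows define a subspace $F_j$ of dimension $r-s_j$, on which $Q=e^{i\varphi_j}$.

Distinct eigenspaces of $Q$ are orthogonal, so property 3 forces all the $e^{i\varphi_j}$ to coincide. We rescale $Q$ to make them equal to one. Then $W_j$ maps $(Q-1)S_j$ onto the coordinate subspace indexed by $\mathcal I_j$.

Let $\ell=\sum_js_j$. If $\ell=0$ or $k-\ell\ge d$, then $Q=1$ on $S$, as required. Otherwise $\ell\ge1$, and $Q$ fixes the $(k-\ell)$-dimensional space $\sum F_j$. We show that this case has probability zero.

**Counting dimensions.** Fix $E$, the set of free indices, and the sets $\mathcal I_j$. All sets below are semialgebraic, and parameters are counted over the reals. We choose the $F_j$, then $Q|_S$, and then the $W_j$.

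- For a nonfree $j$, the subspace $F_j$ has $2s_j(r-s_j)$ parameters. The condition on $W_j$ has codimension $2s_j(d-s_j)$. The net loss is $2s_j(d-r)$.
- For a free $j$, the restriction of $W_j$ to $S_j+QS_j$ is determined by $(Z_j,D_j)$. It thus has at most $2dr-r^2+d$ parameters, out of $4dr-4r^2$. The loss is at least $2dr-d-3r^2$.

The total loss is at least $\ell(2d-d/r-3r)$. It remains to count the parameters of $Q|_S$.

If $k\le d$, there are $2\ell(d-k+\ell)-\ell^2\le\ell(2d-k)$ of them. This is less than the loss, since $k>d/r+3r$.

If $k>d$, there are $(d-k+\ell)^2\le\ell d^2/k$ of them. For $r\ge2$ this is less than the loss, because $d\ge16r$ gives $2d-d/r-3r>d$. For $r=1$ it is less than the loss because $k(d-3)\ge(d+4)(d-3)>d^2$.

Hence the exceptional $(W_1,\dots,W_t)$ lie in finitely many sets of positive codimension. This proves Eq. (4). ∎

## Appendix B: No learning below the threshold

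Additional samples cannot increase $R^*$. We may therefore assume that $k/d\to\tau$ with $0<\tau<1/r$. Constants may depend on $r$ and $\tau$.

We realize $E_j=g_j(g_j^\dagger g_j)^{-1/2}$, where $g=(g_1,\dots,g_t)$ has independent complex Gaussian entries of variance $1/d$. By the standard bounds on Gaussian matrices, $\|E-g\|\to0$ in probability. There is also a constant $\kappa>0$ such that, except with probability $e^{-\Omega(d)}$,
$$\kappa\le g^\dagger g\le4,\qquad \kappa\le E^\dagger E\le4 .\tag{B1}$$
We will use the fact that, for $2n\le d$, an $n\times n$ corner $C$ of a Haar unitary has density proportional to $\det(1-C^\dagger C)^{d-2n}$ on $\|C\|<1$ [16].

Define
$$b(s)=\log\int_0^{2\pi}e^{s\cos\theta}\frac{d\theta}{2\pi},\qquad L(\sigma)=-\log(1-\sigma^2),$$
$$I(\sigma)=\sup_{h\ge0}\,[h\sigma-\mathbb E\,b(hY)].$$
Here $0\le\sigma<1$, and $Y$ is the mean of $r$ independent unit exponential variables.

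### 1. Two estimates

To avoid singular likelihoods, we partition the space of labels into finitely many cells. For now, the learner sees only the cell $y_j$ of each label. Let $p(y_j)$ be the Haar probability of that cell.

Some cells will be called typical. For independent Haar isometries $Z,Z'$ with cells $y,y'$, put
$$K(C)=\mathbb E\Big[\frac{\mathbf 1\{y=y'\text{ is typical}\}}{p(y)}\ \Big|\ Z^\dagger Z'=C\Big].$$

**First estimate.** *Fix $\delta>0$. For large $d$ there is a set of typical labels, of probability $1-o(1/d)$, with the following property. For every sufficiently fine partition that respects this set, and almost every $C$ with singular values $\sigma_a$,*
$$K(C)\le\exp\Big\{d\sum_{a=1}^r\big[L-I/r+\delta(1+L)\big](\sigma_a)\Big\}.\tag{B2}$$

**Second estimate.** *Let $Q$ be Haar random, and let $\sigma_1,\dots,\sigma_k$ list the singular values of the matrices $C_j=E_j^\dagger QE_j$. There is $c>0$ such that, for every $\delta>0$, with probability $1-o(1)$ over $E$,*
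$$\mathbb E_Q\exp\Big\{d\sum_{a=1}^k\big[L-I/r+cL\big](\sigma_a)\Big\}\le e^{\delta d^2}.\tag{B3}$$

### 2. Proof of Eq. (5)

Draw $U'$ from the posterior, independently of $U$ given the data, and put $Q=U^\dagger U'$. Fix $\eta>0$. Let $\mathcal B$ be the event that $E$ satisfies (B3), all labels are typical, and $\sum_a\sigma_a^2\ge\eta k$.

Write $p(y|E,W)$ for the probability of the observed cells given the inputs and bases. The event $p(y|E,W)\le d^{-1}\prod_jp(y_j)$ has probability at most $1/d$.

Given $E$ and $W$, the pair $(U,U')$ has density $\mathbf 1\{y(U)=y(U')\}/p(y|E,W)$ relative to two independent Haar unitaries. Outside the event just described, we bound this denominator from below and average over each $W_j$. For fixed $U$, $U'$ and $E$, the pair $(W_jUE_j,W_jU'E_j)$ is uniform among pairs of isometries with overlap $C_j$. Therefore
$$\mathbb P(\mathcal B)\le\frac1d+d\,\sup_E\,\mathbb E_Q\Big[\mathbf 1\Big\{\sum_a\sigma_a^2\ge\eta k\Big\}\prod_jK(C_j)\Big],$$
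where $Q$ is now Haar random and $E$ ranges over inputs satisfying (B3).

Since $L(\sigma)\ge\sigma^2$, Eqs. (B2) and (B3) bound the last expectation by $\exp[2\delta d^2-(c-\delta)\eta kd]$. This is $e^{-\Omega(d^2)}$ for small $\delta$. As $\eta$ is arbitrary,
$$\mathbb E|\mathrm{Tr}\,E^\dagger U^\dagger U'E|^2=o(d^2).\tag{B4}$$

Regard $UE$ as a vector, and let $\mathcal M$ be its posterior second-moment matrix. Then (B4) says that $\mathbb E\,\mathrm{Tr}\,\mathcal M^2=o(d^2)$. This bound is uniform over fine partitions. By martingale convergence, it also holds for exact labels.

Finally, $\mathrm{Tr}\,V^\dagger U\Pi$ is the inner product of $UE$ with $VE(E^\dagger E)^{-1}$. On the event (B1), the latter matrix has squared Hilbert–Schmidt norm at most $k/\kappa$. Hence every learner satisfies
$$\mathbb E|\mathrm{Tr}\,V^\dagger U\Pi|^2\le\frac k\kappa\,(\mathbb E\,\mathrm{Tr}\,\mathcal M^2)^{1/2}+o(d^2)=o(d^2).$$
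Equations (A1) and (1) now give Eq. (5). ∎

## Appendix C: Overlap of two outputs with the same label

### 1. Typical labels

Fix $\delta'>0$. Let $z_i$ be the rows of $Z$, and let $\gamma\in\mathbb C^r$ be a standard complex Gaussian row. We call $Z$ typical if it has two properties, neither of which depends on the row phases.

(T1) For every $r\times r$ matrix $B\ge0$,
$$\frac1d\sum_ib(d\,z_iBz_i^\dagger)\le\mathbb E\,b(\gamma B\gamma^\dagger)+\delta'(1+\log_+\|B\|).$$

(T2) Split the first $5r^2$ rows into five consecutive groups of $r^2$. In each group, the matrices $z_i^\dagger z_i$, viewed as vectors in $\mathbb C^{r^2}$, have a determinant of modulus at least $e^{-\sqrt d}$.

To check these, write $\sqrt d\,z_i=\gamma_iP$. The $\gamma_i$ are independent copies of $\gamma$, and $P$ is within any fixed distance of the identity except with probability $e^{-\Omega(d)}$.

Up to a factor $d^{-O(1)}$, each determinant in (T2) is a fixed nonzero polynomial in Gaussian variables. Such a polynomial has modulus below $u$ with probability $O(u^{c'})$, for some $c'>0$ [18]. So (T2) fails with probability $e^{-\Omega(\sqrt d)}$.

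For (T1), put $\tilde b(s)=s-b(s)$. This function is nonnegative, increasing and concave, and equals $\frac12\log(1+s)+O(1)$. Since $\sum_iz_iBz_i^\dagger=\mathrm{Tr}B$, property (T1) is a lower bound on the empirical mean of $\tilde b$.

The sets $\{\gamma:\gamma B\gamma^\dagger>s\}$ form a class of finite VC dimension, which is invariant under invertible linear maps. Hence, for any fixed $\eta>0$, the empirical law of $\sqrt d\,z_i$ is within $\eta$ of the Gaussian law on all these sets, except with probability $e^{-\Omega(d)}$ [17]. The mean of $\tilde b$ then drops by at most the contribution of its top $\eta$-quantile. By Cauchy–Schwarz, that contribution is $O(\sqrt\eta\,(1+\log_+\|B\|))$. This gives (T1).

### 2. Proof of Eq. (B2)

Let $p_0$ be the density of $Z^\dagger Z'$ for independent Haar isometries. By the corner formula,
$$p_0(C)\ge\mathrm{const}\cdot e^{-d\sum_aL(\sigma_a)}.$$
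The product $Kp_0$ is the density of $Z^\dagger Z'$ when a typical cell is chosen with weight $p(y)$ and $Z,Z'$ are drawn independently from it. Cells are invariant under row phases. It therefore suffices to bound the density $p_1$ of
$$C'=\sum_ie^{i\theta_i}z_i^\dagger z_i',$$
where $Z,Z'$ are fixed in one typical cell and the $\theta_i$ are independent and uniform.

For a fine partition, (T2) also holds for the matrices $z_i^\dagger z'_i$, with half the bound. The Fourier transform of the uniform measure on the circle decays as $|w|^{-1/2}$, so it lies in $L^5(\mathbb C)$. Apply Fourier inversion and Hölder's inequality over the five groups. This shows that the sum of the first $5r^2$ terms has a continuous density bounded by $e^{O(\sqrt d)}$.

Let $C=v\sigma w^\dagger$ be a singular value decomposition. Put $h_a=I'(\sigma_a)$ and $B=\mathrm{diag}(h_a)/r$, and tilt the law of the phases by $\exp(d\,\mathrm{Re\,Tr}\,Bv^\dagger C'w)$. The normalization is $\exp\sum_ib(s_i)$, where
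$$s_i=d\,|z_i'wBv^\dagger z_i^\dagger|\le\tfrac d2\big(z_ivBv^\dagger z_i^\dagger+z_i'wBw^\dagger z_i'^\dagger\big).$$
The tilted phases remain independent. Each has density at most $e^{\tilde b(s_i)}=O(1+d\|B\|)$ relative to the uniform law. So the tilted density of $C'$ is at most $e^{O(\sqrt d)}(1+\|B\|)^{5r^2}$.

To bound the normalization, use the convexity of $b$ and apply (T1) to both $Z$ and $Z'$. Write $|\gamma_a|^2=rY\omega_a$, where $\omega$ is uniform on the simplex and independent of $Y$. Convexity again gives
$$\mathbb E\,b(\gamma B\gamma^\dagger)=\mathbb E\,b\Big(Y\sum_a\omega_ah_a\Big)\le\frac1r\sum_a\mathbb E\,b(h_aY).$$
Undoing the tilt at the point $C$, we obtain for large $d$
$$p_1(C)\le\exp\Big\{-\frac dr\sum_aI(\sigma_a)+2\delta'd\,(1+\log_+\|B\|)\Big\}.$$
The function $s\tilde b'(s)$ is bounded, so $h_a(1-\sigma_a)=\mathbb E[h_aY\,\tilde b'(h_aY)]=O(1)$. Thus $\log_+\|B\|\le O(1)+\sum_aL(\sigma_a)$. Dividing by $p_0$ and taking $\delta'$ small proves (B2). ∎

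### 3. A lower bound on the rate

Put $q=r/(r+1)$ and $\zeta=\sigma^2/(1-\sigma^2)$, and define
$$\Delta(\sigma)=\max_{0\le u\le1}u(1-2q^2\zeta u).$$
We claim that
$$(1-\sigma^2)I'(\sigma)\ge\sigma\,[1+\vartheta\Delta(\sigma)],\qquad\vartheta=\frac{r-1}{r+1}.\tag{C1}$$
In particular, $I\ge L/2$.

Under the weight $e^{s\cos\theta}$, let $n=\mathbb E\sin^2\theta=b'(s)/s$ and $v=\mathrm{Var}\cos\theta=b''(s)$. Their sum is $e:=1-b'(s)^2$. Integration by parts shows that $\cos\theta-s\sin^2\theta$ has mean zero, second moment $2-3n$, and covariance $n$ with $\cos\theta$. Cauchy–Schwarz gives $v(2-3n)\ge n^2$, that is,
$$v\ge\Gamma(e):=\tfrac14\Big[\sqrt{(2-e)^2+8e^2}-(2-e)\Big].$$
On $[0,1]$ the function $\Gamma$ is convex, with $\Gamma(0)=0$, $\Gamma(1)=1/2$ and $\Gamma'(1)=5/6$. Hence $\Gamma(e)\ge(5e-2)/6$. Substitution into its defining equation $2v^2+(2-e)v=e^2$ also shows that $\Gamma(e)\ge e^2/2$.

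Now put $h=I'(\sigma)$ and $s=hY$, so that $\sigma=\mathbb E[Yb'(hY)]$. Integration by parts against the law of $Y$ gives $h\,\mathbb E[Yv]=r(\sigma-\mathbb E\,b')$. Therefore
$$\frac\sigma h=\mathbb E[Ye]-\Big(1-\frac1r\Big)\mathbb E[Yv].$$
Jensen's inequality with weight $Y$ gives $\mathbb E[Yv]\ge\Gamma(\mathbb E[Ye])$ and $\mathbb E[Ye]\le1-\sigma^2$. Since $e-(1-1/r)\Gamma(e)$ is increasing,
$$\frac\sigma h\le1-\sigma^2-\Big(1-\frac1r\Big)\Gamma(1-\sigma^2).$$
This proves (C1) for $r=1$.

For $r\ge2$, put $G=2\Gamma(1-\sigma^2)/(1-\sigma^2)\le1$. The last inequality rearranges to
$$(1-\sigma^2)h\ge\sigma(1+\vartheta\tilde\Delta),\qquad\tilde\Delta=\frac G{1+\vartheta(1-G)}.$$
The two bounds on $\Gamma$ give $G\ge1-2\zeta/3$ and $G\ge1/(1+\zeta)$. As $1+\vartheta=2q$,
$$\tilde\Delta\ge1-\tfrac43q\zeta\qquad\text{and}\qquad\tilde\Delta\ge\frac1{1+2q\zeta}.$$

It remains to check that $\tilde\Delta\ge\Delta$, using $q\ge2/3$.

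- If $2q^2\zeta\le1/2$, then $\Delta=1-2q^2\zeta$, and the first bound suffices.
- Otherwise $\Delta=1/(8q^2\zeta)<1/2$. The first bound suffices when $q\zeta\le3/10$. The second suffices when $q\zeta\ge3/10$, since then $1+2q\zeta\le\frac{16}3q\zeta\le8q^2\zeta$. ∎

## Appendix D: Overlaps of a Haar unitary on the training set

### 1. Unentangled inputs

Let $r=1$, so that each $C_j$ is a scalar. For $|\rho|<1$, put
$$F(\rho,C)=\frac{(1-|\rho|^2)^t}{(1-2\,\mathrm{Re}\,\rho C+|\rho|^2)^d}.$$
A Gaussian integral in polar coordinates gives $\mathbb E_{E_j}\|(1-\rho Q)E_j\|^{-2d}=|\det(1-\rho Q)|^{-2}$. For $t\le d$, the Cauchy identity and the orthogonality of Schur functions give
$$\mathbb E_Q|\det(1-\rho Q)|^{-2t}=(1-|\rho|^2)^{-t^2}.$$
By Hölder's inequality, $\mathbb E_{E,Q}\prod_jF(\rho_j,C_j)\le1$ for all $\rho_1,\dots,\rho_t$.

Choose $\rho$ with $\rho C\ge0$ and $|C|=2|\rho|/(1+|\rho|^2)$. Then $1-|\rho|^2\le(1-|C|^2)^{1/4}$, so
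$$F=(1-|\rho|^2)^{t-d}(1-|C|^2)^{-d/2}\ge e^{[d/2+(d-t)/4]L(|C|)}.$$
On a disk of radius $(1-|C|^2)/(10d)$ about this point, $F$ changes by at most a constant factor. Integrating each $\rho_j$ over the unit disk therefore gives
$$\mathbb E_{E,Q}\exp\Big\{\Big[\frac d2+\frac{d-t}4-2\Big]\sum_jL(|C_j|)\Big\}\le e^{O(d\log d)}.$$
Since $L-I\le L/2$, Markov's inequality proves (B3) with $c=(1-\tau)/5$.

From now on $r\ge2$, so that $\tau<1/2$.

### 2. The Brézin–Gross integral

For $X\ge0$ of rank $k$, let
$$\Xi(X)=\mathbb E_Q\,e^{2d\,\mathrm{Re\,Tr}\,XQ},$$
and write $\langle\cdot\rangle$ for the average with this weight. We work in an eigenbasis of $X$, with eigenvalues $x_1\ge\dots\ge x_k$ followed by zeros.

The weighted measure is invariant under transposition, complex conjugation, and conjugation by diagonal unitaries. So $\langle Q\rangle$ and $\langle Q^2\rangle$ are real and diagonal. Put
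$$m_i=\langle Q_{ii}\rangle=\frac1{2d}\frac{\partial\log\Xi}{\partial x_i}.$$
The function $\log\Xi$ is convex and symmetric, and it is even in each $x_i$. Hence $1\ge m_1\ge\dots\ge m_k\ge0$, and $m_i=0$ for $i>k$. We need three further facts.

**(a) Schwinger–Dyson identities** (cf. Ref. [14]). Vary $\langle Q_{li}\rangle$ under left multiplication with the complexified generator $|l\rangle\langle i|$. Invariance of the Haar measure gives
$$m_i/d=x_i\langle|Q_{il}|^2\rangle-x_l\langle Q_{il}Q_{li}\rangle .$$
Add the same identity with $i$ and $l$ exchanged, divide by $x_i+x_l$, and sum over $l$. For $i\le k$ this gives
$$1-\langle Q^2\rangle_{ii}=\frac1d\sum_{l=1}^d\frac{m_i+m_l}{x_i+x_l}.\tag{D1}$$
Since $|\langle Q_{il}Q_{li}\rangle|\le\langle|Q_{il}|^2\rangle$ and each row of $Q$ is a unit vector, the identity also gives
$$1-m_i^2\ge\frac{m_i}d\sum_{l\ne i}\frac1{x_i+x_l}.\tag{D2}$$

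**(b) The map $(x_i)_{i\le k}\mapsto(m_i)_{i\le k}$ is $O(1)$-Lipschitz.** Its Jacobian is $2d$ times the covariance matrix of the $\mathrm{Re}\,Q_{ii}$. The function $-\log\det(1-C^\dagger C)-\mathrm{Tr}\,C^\dagger C$ is convex. So the weighted law of the $k\times k$ corner of $Q$ has a potential with Hessian at least $2(d-2k)$. By the Brascamp–Lieb inequality [19], its covariance is at most $1/(2(d-2k))$. The Jacobian thus has norm at most $d/(d-2k)$.

**(c) If $x_i\ge x_l>0$, then $m_i/x_i\le m_l/x_l$.** We use a representation familiar from chiral random matrix theory [20]. Put $\xi_i=d^2x_i^2$. Let $h_\lambda$ be the product of the hook lengths of a partition $\lambda$, and let $c_\square$ be the content of a box. Expanding $e^{\mathrm{Tr}\,Y}=\sum_\lambda s_\lambda(Y)/h_\lambda$ and using Schur orthogonality gives
$$\Xi=\sum_\lambda\frac{s_\lambda(\xi)}{h_\lambda\prod_{\square\in\lambda}(d+c_\square)}.$$
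Let $\mathcal W$ be an $N\times N$ complex Wishart matrix with $N+d$ degrees of freedom. If $\lambda$ has at most $d$ rows, its transpose $\lambda'$ satisfies [21]
$$\mathbb E\,s_{\lambda'}(\mathcal W^{-1})=\frac1{h_\lambda}\prod_{\square\in\lambda}\frac{N-c_\square}{d+c_\square}.$$
The dual Cauchy identity and dominated convergence now yield
$$\Xi=\lim_{N\to\infty}\mathbb E\prod_{i=1}^k\det\Big(1+\frac{\xi_i}N\mathcal W^{-1}\Big).$$
Each product is Schur-concave in $\xi$, and hence so is $\Xi$. Fact (c) follows, because $m_i/x_i=d\,\partial_{\xi_i}\log\Xi$.

### 3. A bounded random field

Define
$$\chi_\tau(\sigma)=(1-\Delta(\sigma))\,\tau+\Delta(\sigma)\frac{2\tau}{1+\tau},\qquad J(\sigma)=\int_0^\sigma\frac{s\,(2-\chi_\tau(s))}{1-s^2}\,ds,$$
$$\phi(A)=\sup_{0\le\sigma<1}[2A\sigma-J(\sigma)].$$
Since $\Delta$ is nonincreasing, $J'$ increases from $0$ to $\infty$. Thus $\phi'(A)=2\sigma$, where $\sigma$ solves $J'(\sigma)=2A$.

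Fix $T>1$ and let $A=\mathrm{diag}(A_1,\dots,A_k)$ have entries in $[1/T,T]$. We claim that, uniformly in $A$,
$$A_a=\max_{a'}A_{a'}\quad\Longrightarrow\quad\frac{\partial}{\partial A_a}\mathbb E\log\Xi(gAg^\dagger)\le d\,\phi'(A_a)+o(d).\tag{D3}$$

Put $X=gAg^\dagger$, and let $\mathbf g_a$ be the $a$th column of $g$. Diagonalize $A^{1/2}g^\dagger gA^{1/2}=O\,\mathrm{diag}(x)\,O^\dagger$. Let $\tilde{\mathbb E}$ denote the average over $g$ and over an index $i\le k$ drawn with probability $|O_{ai}|^2$. With $y_i=x_i/A_a$, define
$$m=\tilde{\mathbb E}[y_im_i],\qquad\nu=\tilde{\mathbb E}[m_i],\qquad w=\tilde{\mathbb E}[y_i(m_i-m)^2].$$
Then $m=\mathbb E\,\mathbf g_a^\dagger\langle Q\rangle\mathbf g_a$, and the derivative in (D3) equals $2dm$. The Wishart and inverse Wishart means give $\tilde{\mathbb E}\,y_i=1$ and $\tilde{\mathbb E}\,y_i^{-1}=d/(d-k)$. We derive three inequalities for $m$, $\nu$ and $w$.

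**First inequality.** Gaussian integration by parts in $\mathbf g_a$ gives
$$m=\frac1d\,\mathbb E\,\mathrm{Tr}\langle Q\rangle+A_a\,\mathbb E\,\mathbf g_a^\dagger\big(1+\langle Q^2\rangle-2\langle Q\rangle^2\big)\mathbf g_a .$$
Inserting (D1), we obtain the exact identity
$$2A_a(1-m^2-w)=m+\Big(1-\frac kd\Big)\nu+\tilde{\mathbb E}f_i,$$
$$f_i=\frac1d\sum_{l\le k}\Big[\frac{x_i(m_i+m_l)}{x_i+x_l}-m_l\Big].$$
The $f_i$ are bounded and nonincreasing in $i$, and they sum to zero. We show that $\tilde{\mathbb E}f_i\ge-o(1)$.

On the event (B1), the vector $x$ is a Lipschitz function of $g$, and so is $(m_i)$ by fact (b). Moreover $x_i\ge\kappa/T$ there. Gaussian concentration and a union bound give $\mathbb E\max_i|f_i-\mathbb Ef_i|\to0$. We may thus replace $f_i$ by the deterministic nonincreasing sequence $\mathbb Ef_i$.

For each $n$, the product $x_1\cdots x_n$ is the squared norm of the $n$th exterior power of $gA^{1/2}$. It is therefore a maximum of polynomials in $A$ with nonnegative coefficients. Hence $\mathbb E\log(x_1\cdots x_n)$ is a convex symmetric function of $(\log A_1,\dots,\log A_k)$.

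Its partial derivatives are $\mathbb E\sum_{i\le n}|O_{ai}|^2$, and they add up to $n$. The one at the largest coordinate is the largest, so it is at least $n/k$. Summation by parts gives $\sum_i\mathbb E|O_{ai}|^2\,\mathbb Ef_i\ge0$. We conclude that
$$2A_a(1-m^2-w)\ge m+(1-\tau)\nu-o(1).\tag{D4}$$

**Second inequality.** We have $m-\nu=\tilde{\mathbb E}[(y_i-1)(m_i-m)]$ and $\tilde{\mathbb E}[(y_i-1)^2/y_i]=k/(d-k)$. By Cauchy–Schwarz,
$$w\ge\frac{1-\tau}\tau(m-\nu)^2-o(1).\tag{D5}$$

**Third inequality.** By fact (c), $y_i$ and $m_i/y_i$ are oppositely ordered. For fixed $g$, Chebyshev's sum inequality with weights $|O_{ai}|^2y_i$ gives
$$\sum_i|O_{ai}|^2y_im_i\le\frac{\sum_i|O_{ai}|^2y_i^2}{\sum_i|O_{ai}|^2y_i}\,\sum_i|O_{ai}|^2m_i .$$
Since $A_a$ is the largest entry, the ratio is at most $\sum_{a'}|\mathbf g_a^\dagger\mathbf g_{a'}|^2/\|\mathbf g_a\|^2$. This tends to $1+\tau$ in $L^1$, so
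$$m\le(1+\tau)\nu+o(1).\tag{D6}$$

**Proof of (D3).** By compactness, it suffices to treat limit points, which satisfy (D4)–(D6) without errors. We may assume $m>0$. By (D6),
$$m-\nu=\frac{u\tau m}{1+\tau}\quad\text{for some }u\le1.$$
Dropping $w$ in (D4) gives $m<1$ and $A_a\ge m/[(1+\tau)(1-m^2)]$. Use this bound and (D5) to estimate $2A_aw$, noting that $1/(1+\tau)>q$. Then (D4) becomes
$$2A_a(1-m^2)\ge(2-\tau)m-\frac{\tau(1-\tau)}{1+\tau}\,m\,u\Big(1-\frac{2q^2m^2}{1-m^2}\,u\Big)\ge m\,(2-\chi_\tau(m)).$$
Thus $J'(m)\le2A_a$, which is equivalent to $2m\le\phi'(A_a)$. This proves (D3).

**Integration.** Integrate (D3) along the path $A\wedge s$, for $1/T\le s\le T$. Only the largest entries move along this path, and its initial value is at most $2dk/T$. Entries below $1/T$ can first be raised to $1/T$, which only increases $\Xi$. For all $A$ with entries in $[0,T]$, we obtain
$$\mathbb E\log\Xi(gAg^\dagger)\le d\sum_a\phi(A_a)+\frac{4dk}T+o(d^2).$$
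By unitary invariance, the same holds when $0\le A\le T$ is block diagonal, with $r\times r$ blocks and eigenvalues $A_a$.

The function $\log\Xi$ is $2d$-Lipschitz in the trace norm. On $\|g\|\le2$, it is therefore $O(d^{3/2})$-Lipschitz in $g$. After a Lipschitz extension from this set, Gaussian concentration bounds the probability of a deviation $\eta d^2$ by $e^{-\Omega(d^2)}$, for any fixed $\eta>0$. A $1/d$-net of the matrices $A$ has only $e^{O(d\log d)}$ points. Finally, replacing $g$ by $E$ changes $\log\Xi$ by $o(d^2)$.

Hence, with probability $1-o(1)$, all such $A$ simultaneously satisfy
$$\log\Xi(EAE^\dagger)\le d\sum_a\phi(A_a)+\frac{5dk}T.\tag{D7}$$

### 4. Large fields

Let $H=\log\Xi-2d\,\mathrm{Tr}X$, which is nonincreasing in each $x_i$. Put $s_i=d^{-1}\sum_{l\ne i}(x_i+x_l)^{-1}\le1/x_i$. Equation (D2) gives $2(1-m_i)\ge m_is_i$, and hence $2(1-m_i)\ge s_i-s_i^2/2$. Therefore
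$$\frac{\partial H}{\partial x_i}\le-\sum_{l\ne i}\frac1{x_i+x_l}+\frac d{2x_i^2}.$$
Integrate from $x\wedge4T$ to $x$. For $i<l$, the term $\log(x_i+x_l)$ increases by at least $\log_+(x_i/8T)$. Thus
$$H(x)\le H(x\wedge4T)-\sum_{i\le k}(d-i)\log_+\frac{x_i}{8T}+\frac{dk}T .$$
By Chebyshev's sum inequality, we may replace each $d-i$ by its mean, which is $d(1-\tau/2+o(1))$.

Apply this to $X=EAE^\dagger$, where $A\ge0$ is block diagonal with eigenvalues in decreasing order. Singular $A$ are covered by continuity. On the event (B1), we have $x_i\ge\kappa A_i$, and the eigenvalues of $E(A\wedge T)E^\dagger$ are at most $x_i\wedge4T$. Also $\mathrm{Tr}X=\mathrm{Tr}A$. With $\psi(A)=2A-\phi(A)$, Eq. (D7) gives
$$H\le-d\sum_a\psi(A_a\wedge T)-d\Big(1-\frac\tau2+o(1)\Big)\sum_a\log_+\frac{\kappa A_a}{8T}+\frac{6dk}T .$$

If $J'(\sigma)=2A$, then $A\psi'(A)=\sigma(2-\chi_\tau)/(1+\sigma)\le1-\tau/2$. Consequently
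$$\psi(A)\le\psi(A\wedge T)+(1-\tau/2)\log_+(A/T).$$
Moreover,
$$\log_+\frac AT-\log_+\frac{\kappa A}{8T}\le\frac{\log(8/\kappa)}{\log T}\log_+A.$$
Given $\delta>0$, we now choose $T$ large. With probability $1-o(1)$, every block-diagonal $A\ge0$ satisfies
$$\log\Xi(EAE^\dagger)\le d\sum_a\big[\phi(A_a)+\delta(1+\log_+A_a)\big].\tag{D8}$$

### 5. Proof of Eq. (B3)

Fix $E$ satisfying (D8), and fix $s\in[0,1)^k$. Put $A_a=J'(s_a)/2$. Then $2A_as_a-\phi(A_a)=J(s_a)$ and $\log_+A_a\le L(s_a)$.

Suppose that $\sigma_a\ge s_a$ for all $a$. Then there are block-diagonal unitaries $v,w$ with
$$\mathrm{Re\,Tr}\,Av^\dagger E^\dagger QEw\ge\sum_aA_as_a.$$
Write $A^{(j)}$ for the $j$th block of $A$. Moving $v_j$ and $w_j$ by at most $1/[d(1+\|A^{(j)}\|)]$ changes the left side by $O(1/d)$. Averaging over Haar-random blocks and applying Markov's inequality gives
$$\mathbb P_Q(\sigma\ge s)\le e^{O(d\log d)}\prod_j(1+\|A^{(j)}\|)^{2r^2}\;e^{-2d\sum_aA_as_a}\;\sup_{v,w}\mathbb E_Q\,e^{2d\,\mathrm{Re\,Tr}\,Y_v^\dagger QY_w},$$
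where $Y_v=EvA^{1/2}$.

The last expectation is a group average of the positive-definite kernel $e^{2d\,\mathrm{Re\,Tr}\,Y^\dagger Y'}$. It is therefore at most $[\Xi(Y_vY_v^\dagger)\,\Xi(Y_wY_w^\dagger)]^{1/2}$. For large $d$, Eq. (D8) yields
$$\mathbb P_Q(\sigma\ge s)\le\exp\Big\{-d\sum_a\big[J-2\delta(1+L)\big](s_a)\Big\}.\tag{D9}$$

We now compare the two rates. By definition and by (C1),
$$L'-J'=\frac{\sigma\,\chi_\tau(\sigma)}{1-\sigma^2},\qquad\frac{I'}r\ge\frac{\sigma\,\chi_{1/r}(\sigma)}{1-\sigma^2}.$$
Since $\tau<1/r$, there is $c_0>0$ with $\chi_\tau\le(1-c_0)\chi_{1/r}$. Thus $L-J\le(1-c_0)I/r$. Using $I\ge L/2$ and setting $c=c_0/(4r)$, we find
$$L-I/r+cL\le J-cL .$$

Round each $\sigma_a$ down to the nearest $s_a$ for which $dL(s_a)$ is an integer. Since $J'\le L'$, this changes $dJ$ by at most one. Summing (D9) over the resulting grid, with $2\delta<c$, gives
$$\mathbb E_Q\,e^{d\sum_a(J-cL)(\sigma_a)}\le e^{k+2\delta dk}\Big(\sum_{n\ge0}e^{-(c-2\delta)n}\Big)^k\le e^{\delta d^2}$$
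for large $d$, because $\tau<1/2$. This proves (B3), and completes the proof of Eq. (5). ∎
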